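\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{center}
{\Large\bfseries A short proof of the moderate deviation principles\\[3pt]
for Ewens-Pitman random partitions}
\end{center}

\centerline{\textit{Claude. Autonomous unpublished manuscript}}

\begin{abstract}
A sample of size $n$ is drawn from a population whose type proportions have the
two-parameter Poisson-Dirichlet distribution, with $0<\alpha<1$ and $\theta>-\alpha$.
Favaro, Feng and Gao obtained moderate deviation principles for the number of types in the
sample, for the number of types with a fixed frequency, and for the posterior versions of
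these counts given a fixed initial sample. We prove all four principles, with a known
correction to the printed rate functions, by one elementary argument. It applies at every
scale $n^{\alpha}\beta_n$ with $\beta_n\to\infty$ and $\beta_n=o(n^{1-\alpha})$. In place of
the moment generating function we use factorial moments whose order is proportional to the
speed. These are explicit products, and their asymptotics follow from Stirling's formula.

\vspace{9pt}
\noindent{\it Key words and phrases:} exchangeable random partition; factorial moment;
moderate deviation; posterior sample diversity; two-parameter Poisson-Dirichlet distribution
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be the types of individuals sampled one after another from a population
with infinitely many types. The diversity of the first $n$ observations is measured by the
number $K_n$ of distinct types among them, and by the number $M_{l,n}$ of types that occur
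exactly $l$ times. For deterministic type proportions these are the counts of the infinite
occupancy scheme; see \cite{Kar67} and \cite{GHP07}. In Bayesian nonparametrics the
proportions are random. One observes $X_1,\ldots,X_n$ and wishes to predict the
corresponding counts $K_m^{(n)}$ and $M_{l,m}^{(n)}$ for the next $m$ observations; see
\cite{FLMP09}.

Throughout the paper $0<\alpha<1$ and $\theta>-\alpha$, and the proportions have the
two-parameter Poisson-Dirichlet distribution $PD(\alpha,\theta)$ of \cite{PY97}. As usual, the
labels of the types are iid with a diffuse law, independently of the proportions. We need
only the standard sequential description of this model (\cite{Pit95}, \cite{Pit06}), which
may be taken as its definition. The sequence $(X_i)_{i\ge1}$ is exchangeable and, given
$X_1,\ldots,X_n$ with $n\geq 1$, the observation $X_{n+1}$ has
\begin{equation}\label{rule}
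\begin{array}{ll}
\mbox{a type not seen before,}&\mbox{with probability }(\theta+\alpha K_n)/(\theta+n),\\[3pt]
\mbox{a given type seen $i\geq1$ times,}&\mbox{with probability }(i-\alpha)/(\theta+n).
\end{array}
\end{equation}
We write $(z)_{r\uparrow1}=z(z+1)\cdots(z+r-1)$ and $(z)_{r\downarrow1}=z(z-1)\cdots(z-r+1)$,
empty products being $1$, and we set
\[
p_l=\frac{\alpha(1-\alpha)_{(l-1)\uparrow1}}{l!},\qquad l\geq1.
\]

Pitman showed that $K_n/n^{\alpha}$ has an almost sure limit $S_{\alpha,\theta}$ and that
$M_{l,n}/n^{\alpha}$ tends to $p_lS_{\alpha,\theta}$; see \cite{Pit06}. Large deviations at the
scale $n$ were obtained in \cite{FH98} for $K_n$, and in \cite{FF14} and \cite{FF15} for the
other three counts. The moderate deviation principles (MDPs), which concern the intermediate
scales $n^{\alpha}\beta_n$, are due to Favaro, Feng and Gao \cite{FFG}, under the restriction
$\beta_n/(\ln n)^{1-\alpha}\to\infty$. They start from series for the moment generating
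functions of $K_n$ and $M_{l,n}$ at $\theta=0$ and estimate the two series separately. They
then pass to general $\theta$, and reach the posterior counts through a beta-binomial
representation. Zhou \cite{Zhou18} removed the restriction on $\beta_n$ by writing the four
generating functions at $\theta=0$ as contour integrals, referring to \cite{FFG} for the
passage to general $\theta$. For $K_n$, Peng and Zhou \cite{PZ25} obtained precise deviations,
and hence the MDP at all intermediate scales, by steepest descent. Bercu and Favaro
\cite{BF25} gave a concise proof of the large deviation principle for $K_n/n$ from an integral
representation of the generating function in terms of the Mittag-Leffler function. Yao
\cite{Yao26} has recently applied the results of \cite{FFG} to hierarchical models.

The contribution of this paper is a simpler proof of the four MDPs, for fixed $l$, a fixed
initial sample, and all intermediate scales. The generating functions above are series whose
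coefficients are essentially factorial moments, and the main analytic effort in \cite{FFG}
and \cite{Zhou18} goes into estimating their sums. We observe that the sums are not needed.
A deviation of a given size is governed by the moments of order close to a suitable multiple
of the speed, and each factorial moment is a product of Gamma functions. The parameter
$\theta$ and the initial sample enter this product only through two constants, which
disappear from its asymptotics. So the proof involves no series, no integral representation,
no reduction to $\theta=0$ and no representation of the posterior laws.

The ingredients are classical, and we prove them in the form we use. Factorial moments of the
four counts are known from \cite{YS00}, \cite{Pit06}, \cite{FLMP09} and \cite{FLP13}; see also
\cite{BF24} for a martingale treatment. They appear in \cite{FFG} too, where they serve to
verify the beta-binomial representation. Deducing tail estimates from high moments is a
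well-established method; see \cite{KM02}, \cite{Bin07} and \cite{Chen10}. Our version of it,
Lemma~\ref{crit}, is the change of measure behind the G\"artner-Ellis theorem \cite{DZ98}, in
the one-sided form of \cite{PS75}, applied to the logarithm of the count.

Section 2 treats $K_n$ and $M_{l,n}$, and ends with the correction needed in the rate
functions printed in the arXiv version of \cite{FFG}. Section 3 treats the posterior counts.

\section{Moderate deviations for $K_n$ and $M_{l,n}$}

Let $(\beta_n)$ be a positive sequence such that
\begin{equation}\label{scale}
\lim_{n\to\infty}\beta_n=\infty,\qquad \lim_{n\to\infty}\frac{\beta_n}{n^{1-\alpha}}=0,
\end{equation}
and put $b_n=\beta_n^{1/(1-\alpha)}$. Thus $b_n\to\infty$ and $b_n/n\to0$. We say that $(Z_n)$
\emph{satisfies the MDP with rate function $I$} if $Y_n=Z_n/(n^{\alpha}\beta_n)$ obeys the large
deviation principle with speed $b_n$ and rate function $I$. This means that
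\[
\limsup_{n\to\infty}\frac{\ln\P(Y_n\in F)}{b_n}\leq-\inf_F I,\qquad
\liminf_{n\to\infty}\frac{\ln\P(Y_n\in G)}{b_n}\geq-\inf_G I
\]
for all closed $F\subset\mathbb{R}$ and all open $G\subset\mathbb{R}$.

\begin{thm}\label{tK}
Let $0<\alpha<1$ and $\theta>-\alpha$, and assume \eqref{scale}. Then $(K_n)$ satisfies the MDP
with rate function
\[
I_\alpha(x)=\begin{cases}
(1-\alpha)\,\alpha^{\alpha/(1-\alpha)}\,x^{1/(1-\alpha)}&\mbox{if }x\geq0,\\
+\infty&\mbox{if }x<0.
\end{cases}
\]
\end{thm}

We first reduce the MDP to an estimate of the norms $\|Z\|_r=(\E|Z|^r)^{1/r}$. Set
\[
\rho_{n,r}=(n/\alpha)^{\alpha}(r/e)^{1-\alpha}.
\]
An asymptotic relation is said to hold \emph{for $1\ll r\ll n$} if it holds, as $n\to\infty$,
along every sequence of integers $r=r_n$ with $r\to\infty$ and $r/n\to0$. The symbol $\sim$
means that the ratio of the two sides tends to $1$.

\begin{lem}\label{crit}
Let $c>0$, and let $Z_n\geq0$ be random variables such that $\|Z_n\|_r\sim c\rho_{n,r}$ for
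$1\ll r\ll n$. Then, under \eqref{scale}, $(Z_n)$ satisfies the MDP with rate function
$x\mapsto I_\alpha(x/c)$.
\end{lem}

\begin{proof}
By scaling we may take $c=1$. Write $b=b_n$ and $Y=Z_n/(n^{\alpha}b^{1-\alpha})$, and let $s>0$.
Since $\|Y\|_r$ is nondecreasing in $r$, the hypothesis for $r=\lfloor sb\rfloor$ and
$r=\lceil sb\rceil$ gives $\|Y\|_{sb}\to\alpha^{-\alpha}(s/e)^{1-\alpha}$. That is,
\[
\E[Y^{sb}]=e^{b[\varphi(s)+o(1)]},\qquad
\varphi(s)=(1-\alpha)(s\ln s-s)-s\alpha\ln\alpha .
\]
Given $x>0$, choose $s=(\alpha^{\alpha}x)^{1/(1-\alpha)}$. Then
\[
\varphi'(s)=\ln x,\qquad s\ln x-\varphi(s)=(1-\alpha)s=I_\alpha(x).
\]

Markov's inequality yields
\[
\P(Y\geq x)\leq x^{-sb}\,\E[Y^{sb}]=e^{-b[I_\alpha(x)+o(1)]}.
\]
As $I_\alpha$ increases on $[0,\infty)$, the upper bound for a closed set $F$ follows on taking
for $x$ the least element of $F\cap[0,\infty)$. It is trivial if this set is empty or contains
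$0$.

For the lower bound let $\varepsilon>0$, and let $\Q$ be the probability with density
$Y^{sb}/\E[Y^{sb}]$. For $0<h<s$, Markov's inequality gives
\begin{align*}
\Q(Y\geq xe^{\varepsilon})&\leq(xe^{\varepsilon})^{-hb}\,\frac{\E[Y^{(s+h)b}]}{\E[Y^{sb}]}
=e^{b[\varphi(s+h)-\varphi(s)-h\varphi'(s)-h\varepsilon+o(1)]},\\
\Q(Y\leq xe^{-\varepsilon})&\leq(xe^{-\varepsilon})^{hb}\,\frac{\E[Y^{(s-h)b}]}{\E[Y^{sb}]}
=e^{b[\varphi(s-h)-\varphi(s)+h\varphi'(s)-h\varepsilon+o(1)]}.
\end{align*}
Since $\varphi$ is differentiable at $s$, both bounds tend to $0$ for a small fixed $h$. Hence
the event $A=\{xe^{-\varepsilon}<Y<xe^{\varepsilon}\}$ has $\Q(A)\to1$, and
\[
\P(A)\geq(xe^{\varepsilon})^{-sb}\,\E[Y^{sb}]\,\Q(A)=e^{-b[I_\alpha(x)+s\varepsilon+o(1)]}.
\]
Letting $\varepsilon\downarrow0$, we get $\liminf b^{-1}\ln\P(Y\in G)\geq-I_\alpha(x)$ for every
open set $G$ and every positive $x\in G$. This suffices, because an open set containing $0$
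contains all small positive $x$, and $I_\alpha(0+)=I_\alpha(0)$.
\end{proof}

The hypothesis of the lemma tolerates errors of order $r$. Indeed, let $Z$ and $Z'$ be random
variables, possibly depending on $n$ and $r$, and let $C$ be a constant. By Minkowski's
inequality, for $1\ll r\ll n$,
\begin{equation}\label{mink}
|Z-Z'|\leq Cr\quad\Longrightarrow\quad
\bigl|\,\|Z\|_r-\|Z'\|_r\bigr|\leq Cr=o(\rho_{n,r}).
\end{equation}
This will let us replace powers by factorial powers and ignore finitely many types.

\begin{proof}[Proof of Theorem~\ref{tK}]
Set $X_1$ aside, and call every type other than that of $X_1$ \emph{new}. Let $\tilde K_m$ be
the number of new types in the next $m\geq0$ observations, so that $\tilde K_0=0$. Put
$a=1+\theta/\alpha>0$ and $u=\theta+1>0$. By \eqref{rule}, given the past, the observation
that follows these $m$ has
\begin{equation}\label{rule2}
\begin{array}{ll}
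\mbox{a type not seen before,}&\mbox{with probability }\alpha(a+\tilde K_m)/(u+m),\\[3pt]
\mbox{a given new type seen $i\geq1$ times,}&\mbox{with probability }(i-\alpha)/(u+m).
\end{array}
\end{equation}
Since $(z+1)_{r\uparrow1}=(1+r/z)(z)_{r\uparrow1}$ for $z>0$, the first line gives
\[
\E[(a+\tilde K_{m+1})_{r\uparrow1}]
=\Bigl(1+\frac{\alpha r}{u+m}\Bigr)\E[(a+\tilde K_m)_{r\uparrow1}].
\]
Therefore $\mu_{m,r}=\E[(a+\tilde K_m)_{r\uparrow1}]$ is given by
\begin{equation}\label{momK}
\mu_{m,r}=(a)_{r\uparrow1}\frac{(u+\alpha r)_{m\uparrow1}}{(u)_{m\uparrow1}}
=\frac{\Gamma(u)}{\Gamma(a)}\cdot\frac{\Gamma(a+r)}{\Gamma(u+\alpha r)}\cdot
\frac{\Gamma(u+m+\alpha r)}{\Gamma(u+m)}.
\end{equation}

Let $1\ll r\ll m$ and take the $r$th roots of the three factors on the right. The first tends
to $1$. By Stirling's formula the second is asymptotic to $(r/e)/(\alpha r/e)^{\alpha}$. The
third is asymptotic to $m^{\alpha}$, by the mean value theorem and the relation
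$(\ln\Gamma)'(t)=\ln t+o(1)$ as $t\to\infty$. Hence
\begin{equation}\label{root}
\mu_{m,r}^{1/r}\sim\rho_{m,r}.
\end{equation}
The left side is the $r$-norm of $[(a+\tilde K_m)_{r\uparrow1}]^{1/r}$, a variable that lies
between $\tilde K_m$ and $\tilde K_m+a+r$. So \eqref{mink} gives
\begin{equation}\label{normK}
\|\tilde K_m\|_r\sim\rho_{m,r}\qquad\mbox{for }1\ll r\ll m.
\end{equation}
Finally $K_n=\tilde K_{n-1}+1$ and $\rho_{n-1,r}\sim\rho_{n,r}$. By \eqref{mink} again,
Lemma~\ref{crit} applies to $K_n$ with $c=1$.
\end{proof}

We turn to $M_{l,n}$. Its factorial moment of order $r$ is close to $p_l^r\mu_{n,r}$, so the
estimate \eqref{root} serves for it as well.

\begin{thm}\label{tM}
Let $0<\alpha<1$ and $\theta>-\alpha$, fix $l\geq1$, and assume \eqref{scale}. Then $(M_{l,n})$
satisfies the MDP with rate function
\[
I_{\alpha,l}(x)=I_\alpha(x/p_l)=\begin{cases}
\dfrac{1-\alpha}{\alpha}
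\Bigl(\dfrac{l!\,x}{(1-\alpha)_{(l-1)\uparrow1}}\Bigr)^{1/(1-\alpha)}&\mbox{if }x\geq0,\\[8pt]
+\infty&\mbox{if }x<0.
\end{cases}
\]
\end{thm}

\begin{proof}
Keep the setting of \eqref{rule2}. Number the $m$ observations $1,\ldots,m$, and let
$\tilde M_{l,m}$ be the number of new types that occur exactly $l$ times among them. Let
$rl\leq m$. There are $(m)_{rl\downarrow1}/(l!)^r$ ordered $r$-tuples of disjoint $l$-element
subsets of $\{1,\ldots,m\}$. The variable $(\tilde M_{l,m})_{r\downarrow1}$ counts those tuples
in which each subset is the set of all occurrences of some new type.

By exchangeability, all tuples have the same probability of being counted. We compute it
from \eqref{rule2} for the tuple that cuts $\{1,\ldots,rl\}$ into $r$ consecutive runs. Each
run must open a type and then repeat it $l-1$ times. After that, observation $k+1$ must avoid
these $r$ types for $rl\leq k<m$. As long as they have been avoided so far, their total
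probability is $r(l-\alpha)/(u+k)$. The required probability is therefore
\[
\frac{\prod_{i=0}^{r-1}\alpha(a+i)(1-\alpha)_{(l-1)\uparrow1}}{(u)_{rl\uparrow1}}
\prod_{k=rl}^{m-1}\Bigl(1-\frac{r(l-\alpha)}{u+k}\Bigr)
=(l!\,p_l)^r(a)_{r\uparrow1}\frac{(u+\alpha r)_{(m-rl)\uparrow1}}{(u)_{m\uparrow1}}.
\]
Multiplying by the number of tuples and comparing with \eqref{momK}, we obtain
\begin{equation}\label{momM}
\E[(\tilde M_{l,m})_{r\downarrow1}]
=p_l^r\,\mu_{m,r}\prod_{i=0}^{rl-1}\frac{m-i}{m-i+u+\alpha r-1}.
\end{equation}

Let $1\ll r\ll m$. The $rl$ factors of the last product are $1+O(r/m)$ uniformly in $i$, so the
$r$th root of the product tends to $1$. By \eqref{root}, the $r$-norm of
$[(\tilde M_{l,m})_{r\downarrow1}]^{1/r}$ is asymptotic to $p_l\rho_{m,r}$. This variable lies
between $\tilde M_{l,m}-r$ and $\tilde M_{l,m}$; when $\tilde M_{l,m}<r$ it equals $0$, and the
bounds still hold. So \eqref{mink} gives
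\begin{equation}\label{normM}
\|\tilde M_{l,m}\|_r\sim p_l\,\rho_{m,r}\qquad\mbox{for }1\ll r\ll m.
\end{equation}
Finally $0\leq M_{l,n}-\tilde M_{l,n-1}\leq1$. By \eqref{mink} again, Lemma~\ref{crit} applies
to $M_{l,n}$ with $c=p_l$.
\end{proof}

The rate functions printed in the arXiv version of \cite{FFG} differ from those above in two
respects. Their value at $0$ is given as $+\infty$, whereas lower semicontinuity forces the
value $0$. Also, the function printed for $M_{l,n}$ is $p_lI_{\alpha,l}$ on $(0,\infty)$. These
are slips in evaluating a Legendre transform. The limiting log-Laplace transforms found in
\cite{FFG} are $(\lambda_+)^{1/\alpha}$ and $(p_l\lambda_+)^{1/\alpha}$, where
$\lambda_+=\max\{\lambda,0\}$, and their Legendre transforms are exactly $I_\alpha$ and
$I_{\alpha,l}$. The corrected forms are already stated in \cite[Lemmas 3.1 and 3.2]{Yao26}.

\section{Moderate deviations for $K_m^{(n)}$ and $M_{l,m}^{(n)}$}

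Fix $n\geq1$ and an initial sample $\mathbf{X}_n=(X_1,\ldots,X_n)$ with $K_n=j$ types, and let
$\mathbf{N}_n$ be the vector of their frequencies. Recall that $K_m^{(n)}$ and $M_{l,m}^{(n)}$
count the types, and the types of frequency $l$, among $X_{n+1},\ldots,X_{n+m}$. Now call a
type \emph{new} if it is absent from $\mathbf{X}_n$, and let $\tilde K_m^{(n)}$ and
$\tilde M_{l,m}^{(n)}$ be the same counts restricted to new types. The calculations of
Section~2 were made for $n=j=1$, and the general case differs only in the values of $a$ and
$u$.

\begin{thm}\label{tP}
Let $0<\alpha<1$ and $\theta>-\alpha$, fix $l\geq1$ and $1\leq j\leq n$, and assume
\eqref{scale}. Condition on $\mathbf{X}_n$, on $(K_n,\mathbf{N}_n)$, or on $K_n$ alone, with
$K_n=j$. Then, as $m\to\infty$, both $(K_m^{(n)})$ and $(\tilde K_m^{(n)})$ satisfy the MDP with
rate function $I_\alpha$, and both $(M_{l,m}^{(n)})$ and $(\tilde M_{l,m}^{(n)})$ satisfy the MDP
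with rate function $I_{\alpha,l}$. The scale is $m^{\alpha}\beta_m$ and the speed is $b_m$.
\end{thm}

\begin{proof}
Under each of these conditional laws the sequence $X_{n+1},X_{n+2},\ldots$ is exchangeable. By
\eqref{rule}, it obeys \eqref{rule2} with $\tilde K_m=\tilde K_m^{(n)}$ and
\[
a=j+\theta/\alpha>0,\qquad u=\theta+n>0.
\]
The derivations of \eqref{normK} and \eqref{normM} used only exchangeability, \eqref{rule2},
and the fact that $a$ and $u$ are positive constants. Hence, with norms taken under the
conditional law,
\[
\|\tilde K_m^{(n)}\|_r\sim\rho_{m,r},\qquad
\|\tilde M_{l,m}^{(n)}\|_r\sim p_l\,\rho_{m,r}\qquad\mbox{for }1\ll r\ll m.
\]
The counts $K_m^{(n)}$ and $M_{l,m}^{(n)}$ differ from these by at most $j$, so by \eqref{mink}
their norms have the same asymptotics. Lemma~\ref{crit} now gives all four assertions.
\end{proof}

The proof also shows why no threshold appears at $\beta_m=(\ln m)^{1-\alpha}$, a point raised
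at the end of \cite{FFG} and addressed in \cite{Zhou18}. The bounds in \cite{FFG} lose factors
polynomial in $m$, and these are negligible only when $b_m/\ln m\to\infty$. The identities
\eqref{momK} and \eqref{momM} are exact, and in estimating them we lose only a factor
$e^{o(r)}$. Since $r$ is proportional to $b_m$, this factor is negligible however slowly $b_m$
grows.

\end{document}
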